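\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}\def\BE{\mathbb E}\def\BP{\mathbb P}
\def\FF{\mathcal F}\def\DD{\mathcal D}\def\GG{\mathcal G}\def\HH{\mathcal H}
\def\e{\varepsilon}\def\dt{\Delta t}\def\vk{\varkappa}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\sgn}{sgn}

\title{Swarm-based optimization with jumps: a sharp convergence threshold and polylogarithmic swarm size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
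Swarm-based optimization with jumps is a second-order particle method, introduced by Borghi, Im and Pareschi, whose many-particle limit is a kinetic model of BGK type. Its convergence was known for the kinetic model in a bounded domain, with weak non-degenerate Gaussian noise, over a finite time horizon. We show that convergence is governed by the sign of an explicit Lyapunov exponent $\Lambda$ that does not depend on the dimension. For $\Lambda<0$ we prove convergence of both the particle algorithm and the kinetic model, in bounded domains and in $\RR^d$, for a class of noise laws that includes Gaussian and Cauchy noise, degenerate or not. If the objective grows like a power of the distance near its minimizer, accuracy $\e$ is reached in $O(\log(1/\e))$ iterations with a number of particles polylogarithmic in $1/\e$. In bounded domains with non-degenerate noise, the same finite swarm satisfies the error bound at all later times. For $\Lambda>0$ we show that the kinetic model does not concentrate at the minimizer.
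\end{abstract}

\noindent\textbf{keywords:} swarm-based optimization, BGK model, Lyapunov exponent, heavy-tailed noise, global optimization

\medskip
\noindent\textbf{MSC codes:} 65K10, 90C26, 65C35, 60G50, 82C40

\tableofcontents

\section{Introduction}

Many optimization problems offer no usable gradient and have a large number of local minima. Population methods such as Particle Swarm Optimization (PSO) \cite{KE} address them by moving a set of candidate solutions towards the best ones, under random perturbations. A convergence theory for such a method should say which parameters work, how many particles are needed, and whether the swarm keeps a solution once it has found it.

Much of the existing theory comes from Consensus-Based Optimization (CBO) \cite{PTTM,CCTT}, where the best particle is replaced by a weighted mean. One first studies the limit of infinitely many particles through a quantitative Laplace principle \cite{FKR}, and then returns to the algorithm by propagation of chaos; see also \cite{BRV}. Second-order models were brought into this framework in \cite{GP,HQR}.

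Borghi, Im and Pareschi \cite{BIP} proposed a second-order swarm in which each particle keeps its velocity for a random time and then draws a new one. Their main convergence result \cite[Theorem 4.1]{BIP} concerns the time-discrete kinetic model in a compact domain, with non-degenerate Gaussian noise and fully supported initial data. It gives exponential decay of an error functional until a prescribed accuracy is first reached. In terms of the drift $\lambda$, the noise strength $\sigma$ and the jump frequency $\nu$, its proof needs $\lambda>4\sigma\sqrt d$, $\nu>4\lambda$ and a small time step. The $N$-particle system is compared with the kinetic model up to time $T$ with an error $Ce^{CT}N^{-1/2}$. Unbounded domains and other noise laws, such as the Cauchy noise of their experiments, are left open there.

Later work treats neighbouring models. Borghi, Huang and Kim \cite{BHK} prove an all-time mean-field bound for a PSO model without memory. They assume non-degenerate Gaussian noise with $d\sigma^2$ small, and reach the particle system on finite horizons at rate $N^{-1/2}$. Non-degenerate noise also yields long-time results for first-order CBO \cite{HKS,BDP,FHKM}. Ha, Hoffmann and Kim \cite{HHK} prove uniform-in-time propagation of chaos for second-order CBO, under a bound on the noise that shrinks as the weights become more selective. Aceves-Sanchez, Albi, Ferrarese and Herty \cite{AAFH} prove mean-field convergence for a first-order model with stable jumps. They use a moment of order greater than one, which excludes Cauchy noise. In a separate line of work, Lyapunov exponents are used as stability criteria for swarms with a frozen attractor \cite{SWPFS,HEJ}; related multiplicative estimates give consensus in discrete CBO \cite{BHW}. Such criteria do not by themselves locate the limit.

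This paper strengthens \cite[Theorem 4.1]{BIP} in four ways.
\begin{enumerate}[label=\roman*)]
\item The parameter restrictions are replaced by the dimension-free condition $\Lambda<0$, with $\Lambda$ given in \eqref{eq:Lambda}. This threshold is sharp for the kinetic model.
\item The result covers $\RR^d$, degenerate noise, and noise with no mean. The minimizer need not lie in the support of the initial law.
\item The particle algorithm is analysed directly. If the objective grows like a power near its minimizer, then $(\log(1/\e))^{O(d)}$ particles suffice for accuracy $\e$. No smoothness or convexity is used. An argument through an $N^{-1/2}$ error needs at least a power of $1/\e$.
\item With non-degenerate noise the bounds hold for all times in the kinetic model. In compact domains they also hold for all times for the finite swarm.
\end{enumerate}
The main idea is to count particles whose own random numbers keep them, in every coordinate, slightly farther from the minimizer than the consensus point is. These events are independent although the particles interact. Their probability decays only polynomially in time, and one more jump can take such a particle closer to the minimizer.

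Section~\ref{sec:model} recalls the algorithm and defines $\Lambda$. Section~\ref{sec:conv} proves convergence and Section~\ref{sec:sharp} proves sharpness. Section~\ref{sec:end} lists the cases that remain open.

\section{Swarm-based optimization with jumps and its Lyapunov exponent}\label{sec:model}

\subsection{The particle system and the kinetic model}

We minimize $\FF$ over a closed convex set $\DD\subseteq\RR^d$, with Euclidean projection $\Pi_\DD$, and write $x^*$ for the minimizer. On vectors, the product $\odot$, quotients, absolute values and inequalities act componentwise, and scalars stand for constant vectors. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $\|\cdot\|_2$.

Fix $\lambda,\sigma,\nu,\dt,\alpha>0$ and $\sigma_0\in[0,1]$, and put $p=1-e^{-\nu\dt}$. The particles $(X^i_k,V^i_k)$, $1\le i\le N$, start independently with law $f_0$ on $\DD\times\RR^d$, whose position marginal is $\rho_0$. Their empirical measure is $f_k^N$, with position marginal $\rho_k^N$. Set
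\[
X^\alpha[\rho]=\frac{\int xe^{-\alpha\FF(x)}\rho(dx)}{\int e^{-\alpha\FF(x)}\rho(dx)},\qquad
m_k=X^\alpha[\rho_k^N],\qquad w_k^i=\sigma_0+|m_k-X_k^i|.
\]
We call $m_k$ the consensus point. The algorithm of \cite{BIP} is
\begin{equation}\label{eq:alg}
\begin{aligned}
W_k^i&=\lambda(m_k-X_k^i)+\sigma\,w_k^i\odot\xi_k^i,\\
V^i_{k+1}&=T_k^iV_k^i+(1-T_k^i)W_k^i,\qquad
X^i_{k+1}=\Pi_\DD(X_k^i+\dt\,V^i_{k+1}).
\end{aligned}
\end{equation}
Here $T_k^i\sim\mathrm{Bern}(1-p)$ and the $\xi_k^i$ are copies of a random vector $\xi$. These variables are independent of each other and of the initial data. Particle $i$ \emph{jumps at step $k$} if $T_k^i=0$. The scheme originally proposed in \cite{BIP} has $\DD=\RR^d$ and $\sigma_0=0$. The one analysed there has $\DD$ compact and $\sigma_0>0$.

We write $N=\infty$ for the kinetic model. It consists of one particle following \eqref{eq:alg}, with $f_k^\infty$ and $\rho_k^\infty$ the laws of $(X_k,V_k)$ and $X_k$. It is a splitting scheme for a BGK equation \cite[Section 2.2]{BIP}.

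\begin{assumption}\label{as:noise}
The components of $\xi$ are independent copies of a real variable $\zeta$ with an even, bounded density $\varphi$. For some $c_\varphi>0$ and $q_0\in(0,1]$, we have $\varphi(z)\ge c_\varphi e^{-z^2/c_\varphi}$ for all $z$, and $\BE|\zeta|^{q_0}<\infty$.
\end{assumption}

This assumption is in force throughout. It holds for all symmetric stable laws, including the Gaussian and Cauchy laws. Multiplying the components of $\xi_k^i$ by signs determined by the past does not change the law of the process. We therefore work with the version in which
\begin{equation}\label{eq:signed}
W_k^i=(\lambda+\sigma\xi_k^i)\odot(m_k-X_k^i)+\sigma\sigma_0\sgn(m_k-X_k^i)\odot\xi_k^i,\qquad \sgn0:=1 .
\end{equation}
In all lemmas and proofs we normalize $x^*=0$ and $\FF(0)=0$. We omit the index $i$ when a single particle is considered.

\subsection{Flights and the Lyapunov exponent}

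A \emph{flight} is the motion of a particle from one jump to the next. Its number of steps has the law of a variable $L$ with $\BP(L=n)=p(1-p)^{n-1}$, $n\ge1$. We take $L$ independent of $\xi$ and $\zeta$. Define
\[
A(n,z)=1-n\dt(\lambda+\sigma z),\qquad B(n,z)=n\dt(\lambda+\sigma|z|),
\]
componentwise if $z$ is a vector.

\begin{lemma}\label{lem:flight}
Suppose a particle jumps at step $t$ and not at steps $t+1,\dots,t+n-1$. Its \emph{free endpoint} $Y=X_t+n\dt V_{t+1}$ satisfies
\begin{equation}\label{eq:flight}
Y=A(n,\xi_t)\odot X_t+R,\qquad |R|\le(\|m_t\|+\sigma_0)\,B(n,\xi_t).
\end{equation}
If $Y\in\DD$ then $X_{t+n}=Y$, and otherwise $X_{t+n}\in\partial\DD$. In both cases $\|X_{t+n}\|_2\le\|Y\|_2$.
\end{lemma}
\begin{proof}
Formula \eqref{eq:flight} follows from \eqref{eq:signed}. If $Y\in\DD$, the segment $[X_t,Y]$ lies in $\DD$ and the projection never acts. Otherwise it acts at some step, say $x'=\Pi_\DD(x+u)$ with $u=\dt V_{t+1}$ and $y:=x+u-x'\ne0$. We have $y\cdot(z-x')\le0$ for all $z\in\DD$, so $y\cdot u=\|y\|_2^2+y\cdot(x'-x)>0$. Hence $x'+u\notin\DD$. By induction the projection acts at all remaining steps, and $X_{t+n}\in\partial\DD$.

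Finally, the points $z_j=(1-j/n)X_t$ lie in $\DD$. Since $\Pi_\DD$ is non-expansive,
$\|X_{t+j+1}-z_{j+1}\|_2\le\|X_{t+j}-z_j\|_2+\|Y\|_2/n$. Sum over $0\le j<n$.
\end{proof}

Up to the remainder $R$ and the projection, each flight thus multiplies each coordinate by a copy of $A(L,\zeta)$. The \emph{Lyapunov exponent} of the algorithm is
\begin{equation}\label{eq:Lambda}
\Lambda=\BE\log\big|1-L\dt(\lambda+\sigma\zeta)\big| .
\end{equation}
The density of $A(n,\zeta)$ is bounded uniformly in $n$, and $\BE|A(L,\zeta)|^{q_0}<\infty$. Hence $\log|A(L,\zeta)|$ has a finite moment generating function near the origin.

\begin{remark}\label{rem:Lambda}
Let $\tau=L\dt$. For standard Cauchy noise,
\[
\Lambda=\tfrac12\,\BE\log\big((1-\lambda\tau)^2+\sigma^2\tau^2\big).
\]
For standard Gaussian noise the right-hand side is an upper bound, by Jensen's inequality. In both cases $\Lambda<0$ if $(\lambda^2+\sigma^2)(2-p)\dt<2\lambda p$. As $\dt\to0$ this sufficient condition becomes $\lambda^2+\sigma^2<\lambda\nu$.

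The Cauchy experiments of \cite{BIP} use $\lambda=\nu=1$, $\dt=0.1$ and $\sigma=0.25$. There $\BE(|1-\tau|+\sigma\tau)=1-(1-2/e-\sigma)\BE\tau<1$, so $\Lambda<0$ as well.
\end{remark}

\begin{remark}\label{rem:old}
The proof of \cite[Theorem 4.1]{BIP} uses Gaussian noise with $\sigma\sqrt d<\lambda/4$, $\nu>4\lambda$ and $p\ge\nu\dt/2$. Then $u:=\lambda\BE\tau\le1/2$. From $|1-y|\le1-y+y^2/2$ and $\BE\tau^2\le2(\BE\tau)^2$ we get $\BE\|A(L,\xi)\|\le1-u+u^2+u/4<1$. Those parameters therefore satisfy $\Lambda\le\BE\log\|A(L,\xi)\|<0$.
\end{remark}

\section{Convergence to the global minimum}\label{sec:conv}

\subsection{Notation and preliminaries}

Constants may depend on $\lambda,\sigma,\nu,\dt,\varphi,d,\DD,\FF,f_0$, but not on $\e,\sigma_0,\alpha,N$ or time. The positive constants $c,C$ may change from line to line. We put $Q_r=\{x:\|x-x^*\|\le r\}$ and $D=\sup_{x\in\DD}\|x-x^*\|\le\infty$. The $\sigma$-algebra $\GG_k$ is generated by the initial data and all $T_j^i,\xi_j^i$ with $j<k$.

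Given events $G^i$, one for each particle, their \emph{proportion} $\langle G\rangle$ is $N^{-1}\sum_i\mathbf 1_{G^i}$ if $N<\infty$ and $\BP(G)$ if $N=\infty$. With the convention $e^{-\infty}=0$, the next lemma lets us treat both cases together.

\begin{lemma}\label{lem:count}
Let $E^i$ belong to a $\sigma$-algebra $\GG$, and let $u,v>0$. Suppose the $G^i$ are conditionally independent given $\GG$, with $\BP(G^i\mid\GG)\ge u$ on $E^i$. Then
\[
\BP\big(\langle E\rangle\ge v,\ \langle E\cap G\rangle<uv/2\big)\le e^{-Nuv/8}.
\]
\end{lemma}
\begin{proof}
For $N<\infty$ this is Chernoff's lower tail bound, conditionally on $\GG$. For $N=\infty$ use $\BP(E\cap G)\ge u\BP(E)$.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $\Gamma\subseteq\DD$ be a Borel set and $H\ge1$. On the event that $w_k>0$ and $|z-X_k|\le Hw_k$ for all $z\in\Gamma$,
\[
\BP(X_{k+1}\in\Gamma\mid\GG_k)\ge e^{-CH^2}\,\frac{\vol\Gamma}{\prod_{\ell=1}^dw_{k,\ell}} .
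\]
\end{lemma}
\begin{proof}
The particle jumps with probability $p$. Given $\GG_k$, the density of $X_k+\dt W_k$ at $z\in\Gamma$ is $\prod_\ell\varphi(y_\ell)/(\sigma\dt\,w_{k,\ell})$, where $|y_\ell|\le\lambda/\sigma+H/(\sigma\dt)$. The projection fixes the points of $\Gamma$.
\end{proof}

\subsection{Assumptions and main results}

\begin{assumption}\label{as:main}\leavevmode
\begin{itemize}
\item[(A1)] Either $\DD$ is compact and convex, or $\DD=\RR^d$ and $\liminf_{\|x\|\to\infty}\FF(x)/\log\|x\|>0$.
\item[(A2)] $\FF$ is continuous and has a unique minimizer $x^*$ in $\DD$, which is an interior point.
\item[(A3)] $f_0$ has a finite moment of order $q_0$, and the support of $\rho_0$ has non-empty interior.
\end{itemize}
\end{assumption}

Minimizers on the boundary are treated in Proposition~\ref{prop:bdry}. Fix $r_*\in(0,1]$ with $Q_{r_*}\subseteq\DD$. For $r,\e\in(0,r_*]$ define
\begin{gather*}
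g(r)=\inf_{x\in\DD,\ \|x-x^*\|\ge r}\big(\FF(x)-\FF(x^*)\big),\qquad
\Gamma_r=\{x\in\DD:\FF(x)-\FF(x^*)\le g(r)/2\},\\
\vk(\e)=3+\sup_{\e\le r\le r_*}\frac{r^d}{\vol\Gamma_r}.
\end{gather*}
By (A1) and (A2), $g$ is positive and non-decreasing, $\Gamma_r\subseteq Q_r$, and $\vk(\e)<\infty$. Since velocities may have no mean, we measure the error of the swarm by
\[
\HH_q[f]=\int\min\{1,\|x-x^*\|^q+\|v\|^q\}\,f(dx,dv).
\]

\begin{theorem}[Main convergence theorem]\label{thm:main}
Let Assumption~\ref{as:main} hold, let $\Lambda<0$, and put $\beta=p|\Lambda|$. There are $q\in(0,1]$ and $b>0$, depending only on $\lambda,\sigma,\nu,\dt,\varphi$, and constants $a,C,\e_0>0$ with the following property. For $\e\in(0,\e_0]$ put
\[
K=\log(1/\e),\qquad \vk=\vk(\e),\qquad k_\e=1+\big\lceil\beta^{-1}\big(K-\tfrac9q\log K\big)\big\rceil,
\]
and suppose that
\begin{equation}\label{eq:cond}
0\le\sigma_0\le\e,\qquad \alpha\ge\frac{K^5\log\vk}{g(\e)},\qquad \vk^2K^{bd}\le N\le\infty .
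\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item With probability at least $1-e^{-\sqrt N}$, we have $\|m_k-x^*\|\le e^{-\beta k}$ for all $1\le k<k_\e$, and $\|m_{k_\e}-x^*\|\le2\e$. Moreover, for $0\le k\le k_\e$,
\begin{equation}\label{eq:H}
\BE\,\HH_q[f_k^N]\le C\,(e^{-ak}+\e^q).
\end{equation}
\item Let $\sigma_0=\e$. If $\DD$ is compact or $N=\infty$, then \eqref{eq:H} and
\begin{equation}\label{eq:m}
\BP(\|m_k-x^*\|>2\e)\le e^{-\sqrt N}
\end{equation}
hold for every $k\ge k_\e$. If $\DD=\RR^d$ and $N<\infty$, they hold for $k_\e\le k\le e^{\sqrt N}$.
\end{enumerate}
\end{theorem}

The error functional of \cite{BIP} is $\HH[f]=\int(\gamma\|x-x^*\|_2+\|v-\lambda(x^*-x)\|_2)\,f(dx,dv)$, for a fixed weight $\gamma>0$.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\DD$ is compact, $\zeta$ and $f_0$ have finite first moments, and $\sigma_0=\e$, then $\BE\,\HH[f_k^N]\le C(e^{-ak}+\e^q)$ for all $k\ge0$.
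\item Suppose $c\|x-x^*\|^\omega\le\FF(x)-\FF(x^*)\le C\|x-x^*\|^\omega$ near $x^*$, for some $\omega>0$. Then one may take any $\alpha\ge C\e^{-\omega}K^5$ and $N\ge CK^{bd}$. In particular, $O((\log(1/\e))^{bd+1})$ evaluations of $\FF$ give accuracy $2\e$ with probability at least $1-\e$.
\end{enumerate}
\end{corollary}

Part (b) applies, for example, to the Rastrigin function with $\omega=2$ and to the Ackley function with $\omega=1$.

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\BE L=1/p$, the function $q\mapsto\BE[e^{q\beta L/2}|A(L,\zeta)|^q]$ has derivative $\Lambda/2<0$ at the origin. Fix $q\in(0,q_0]$ so small that
\begin{equation}\label{eq:q}
\BE\big[e^{q\beta L/2}|A(L,\zeta)|^q\big]<1,\qquad (1-p)e^{q\beta}<1 .
\end{equation}
Set $b=39/q$ and
\[
M=K^{3/q},\qquad r_k=\max\{\e,\,M^{-3}e^{-\beta(k-1)}\}\ \ (k\ge1),\qquad
\mu=\vk^{-1}M^{-6d},\qquad \eta=e^{-5\sqrt N}.
\]
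Then $k_\e$ is the first index with $r_k=\e$. We decrease $\e_0$ finitely many times without further mention. In particular $2\le k_\e\le K/\beta$ and $r_1=M^{-3}\le r_*$. By \eqref{eq:cond}, $\mu\sqrt N\ge M^{d/2}$. Hence \emph{the bound in Lemma~\ref{lem:count} is at most $\eta$ whenever $uv\ge2\mu$}, which will be the case in each application.

We start with a form of the quantitative Laplace principle of \cite{FKR}. By (A1) there is $\alpha_1>0$ with $C_1:=\sup_{x\in\DD}\|x\|e^{-\alpha_1\FF(x)}<\infty$.

\begin{lemma}\label{lem:laplace}
Let $\alpha\ge4\alpha_1$ and let $\rho$ be a probability measure on $\DD$. For $h>0$,
\begin{equation}\label{eq:laplace}
\|X^\alpha[\rho]\|\le\sup_{\FF(x)<2h}\|x\|+\frac{C_1e^{-\alpha h/2}}{\rho(\FF\le h)} .
\end{equation}
In particular, under \eqref{eq:cond}, if $\e\le r\le r_*$ and $\rho(\Gamma_r)\ge\vk^{-K^5/8}$, then $\|X^\alpha[\rho]\|\le2r$.
\end{lemma}
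\begin{proof}
The denominator of $X^\alpha[\rho]$ is at least $e^{-\alpha h}\rho(\FF\le h)$. Where $\FF(x)\ge2h$, we have $\|x\|e^{-\alpha(\FF(x)-h)}\le\|x\|e^{-\alpha\FF(x)/2}\le C_1e^{-\alpha h/2}$. This gives \eqref{eq:laplace}. Under \eqref{eq:cond} we have $\alpha\ge K^5/g(r_*)\ge4\alpha_1$. With $h=g(r)/2$, the first term of \eqref{eq:laplace} is at most $r$ and the second is at most $C_1\vk^{-K^5/8}\le\e$.
\end{proof}

Note that $\mu\ge\vk^{-K^5/8}$. Next we bound each particle by a process that depends only on its own random numbers. The use of a small moment is standard for random affine recursions \cite{Kesten}.

\begin{lemma}\label{lem:dom}
There is a constant $a\in(0,q\beta/2]$ with the following property. Let $s\ge0$ and let $\delta_j\ge0$, $j\ge s$, be deterministic. For each particle and each $k\ge s$ there is a vector $U_k$, which is a function of its own $X_s,V_s$ and $(T_j,\xi_j)_{s\le j<k}$, such that
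\[
|X_k|\le U_k\quad\text{on the event}\quad\{\|m_j\|+\sigma_0\le\delta_j\ \text{ for } s\le j<k\},
\]
\begin{equation}\label{eq:dom}
\BE[\|U_k\|^q\mid\GG_s]\le Ce^{-a(k-s)}\min\{D,\|X_s\|+\|V_s\|\}^q+C\sum_{j=s}^{k-1}e^{-a(k-j)}\delta_j^q .
\end{equation}
On $\{T_s=0\}$, the vector $U_k$ is unchanged if $V_s$ is replaced by $0$.
\end{lemma}
\begin{proof}
Let $u\in[0,\infty)^d$. If $\DD=\RR^d$, put $\chi(u)=u$ and $\Psi(u)=\sum_\ell u_\ell^q$. If $\DD$ is compact, put
\[
\chi(u)=\begin{cases}u,&\|u\|\le r_*,\\(D,\dots,D),&\|u\|>r_*,\end{cases}
\qquad \Psi(u)=\min\Big\{1,\sum_\ell(u_\ell/r_*)^q\Big\}.
\]
In both cases $\Psi$ is increasing and subadditive, $\Psi\circ\chi=\Psi$, and $\Psi(u)$ is comparable to $\min\{D,\|u\|\}^q$.

We claim that there are $a\in(0,q\beta/2]$ and $\theta<1$ with
\begin{equation}\label{eq:drift}
\BE\big[e^{aL}\Psi(|A(L,\xi)|\odot u)\big]\le\theta\,\Psi(u)\qquad\text{whenever }\|u\|\le D .
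\end{equation}
If $\DD=\RR^d$ or $\Psi(u)<1$, this follows from \eqref{eq:q}. Otherwise $\Psi(u)=1$, and the left-hand side is at most $\BE[e^{aL}\Psi(D|A(L,\xi)|)]$. This is less than $1$ at $a=0$, because $A(L,\xi)$ charges every neighbourhood of the origin. It remains so for small $a>0$, which proves the claim.

If the particle does not jump in $[s,k)$, let $U_k=\chi(|X_s|+(k-s)\dt|V_s|)$. If its last jump in $[s,k)$ is at step $t$, let
\[
U_k=\chi\big(|A(k-t,\xi_t)|\odot U_t+\delta_tB(k-t,\xi_t)\big).
\]
The bound $|X_k|\le U_k$ follows by induction from Lemma~\ref{lem:flight}, since a free endpoint in $Q_{r_*}$ is reached without projection. The last assertion of the lemma is clear.

Put $\psi_k=\BE[\Psi(U_k)\mid\GG_s]$. The event that the last jump is at $t$ has probability $\BP(L=k-t)$ and is independent of $(\GG_t,\xi_t)$. Therefore
\begin{align*}
\psi_k\le{}&(1-p)^{k-s}\,\Psi(|X_s|+(k-s)\dt|V_s|)\\
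&+\sum_{t=s}^{k-1}\BP(L=k-t)\Big(\BE[\Psi(|A(k-t,\xi_t)|\odot U_t)\mid\GG_s]+C(k-t)^q\delta_t^q\Big).
\end{align*}
Multiply by $e^{a(k-s)}$ and sum over $s\le k\le n$. By \eqref{eq:drift} and $(1-p)e^a<1$, the finite quantity $\Sigma=\sum_{k=s}^ne^{a(k-s)}\psi_k$ satisfies
\begin{equation}\label{eq:sum}
\Sigma\le C\min\{D,\|X_s\|+\|V_s\|\}^q+\theta\Sigma+C\sum_{t=s}^{n-1}e^{a(t-s)}\delta_t^q .
\end{equation}
Since $e^{a(n-s)}\psi_n\le\Sigma$ and $\|U_n\|\le D$, this proves \eqref{eq:dom}.
\end{proof}

An upper bound is not enough. When $\sigma_0$ is small, a particle that is too close to $m_k$ in one coordinate can hardly move in that coordinate. We need particles whose coordinates all contract at exactly the rate $\beta$.

Consider $n\ge1$ consecutive steps of one particle, conditioned on a jump at the first of them. The jumps divide these steps into $J\le n$ flights of lengths $L_1,\dots,L_J$, the last one cut off at the end of the window. Let $A_j,B_j\in\RR^d$ be the values of $A,B$ at the length and noise of flight $j$, and put
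\[
t_j=L_1+\dots+L_j,\qquad P_j=A_1\odot\dots\odot A_j,\qquad S_j=\log|P_{j,1}|-p\Lambda t_j ,
\]
with $t_0=S_0=0$. We use Stone's local limit theorem \cite{Stone}: if $Z_m$ is a sum of $m$ independent copies of a centred non-lattice variable with variance $\varsigma^2\in(0,\infty)$, then
\[
\sup_{x\in\RR}\Big|\sqrt m\,\BP(|Z_m-x|\le1)-\tfrac{2}{\sqrt{2\pi\varsigma^2}}e^{-x^2/(2m\varsigma^2)}\Big|\longrightarrow0\qquad(m\to\infty).
\]

\begin{lemma}\label{lem:llt}
Whatever the sign of $\Lambda$, we have $\BP(|S_J-y|\le1)\ge cn^{-1/2}$ for all $n\ge1$ and $|y|\le\sqrt n$. In particular $\BP(S_J\ge0)\ge c$.
\end{lemma}
\begin{proof}
Realize the flights from an i.i.d.\ sequence of copies of $(L,\xi)$, by shortening the $J$-th. The increments of $S$ for unshortened flights are centred and have finite variance. By Kolmogorov's maximal inequality, $S_{J-1}/\sqrt n$ is tight. The last increment is bounded in $L^1$, since $\BP(L_J=l)\le(1-p)^{l-1}$ and $\BE|\log|A(l,\zeta)||\le Cl$. Hence $S_J/\sqrt n$ is tight.

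Let $I=\{j\le J:L_j=1\}$. By the law of large numbers, $\#I/n\to p^2$ in probability. Let $Z'$ be the sum over $j\in I$ of $\log|A_{j,1}|-\BE\log|A(1,\zeta)|$, and let $Z=S_J-Z'$. By Chebyshev's inequality $Z'/\sqrt n$ is tight, and hence so is $Z/\sqrt n$. For large $n$, the event $\{|Z|\le C\sqrt n,\ \#I\ge p^2n/2\}$ thus has probability at least $1/2$.

Condition on all the lengths and on the noise of the flights outside $I$. Then $Z$ is fixed, and $Z'$ is a sum of $\#I$ centred i.i.d.\ variables with a density. On the event above, Stone's theorem gives $|Z'-(y-Z)|\le1$ with conditional probability at least $cn^{-1/2}$. For the finitely many remaining $n$, use that $S_J$ has a positive density. The last claim follows by summing over the odd integers $y\in[1,\sqrt n]$.
\end{proof}

\begin{lemma}\label{lem:corridor}
Let $1\le n\le K/\beta$. With probability at least $cK^{-3d/2}$,
\begin{equation}\label{eq:corridor}
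e^{-1-\beta t_j}\le|P_j|\le M\quad(1\le j\le J),\qquad |P_J|\le e^{1-\beta n},\qquad \sum_{j=1}^Je^{\beta L_j}B_j\le M .
\end{equation}
\end{lemma}
\begin{proof}
Given the lengths, the $d$ coordinates are independent and identically distributed. By Jensen's inequality, it suffices to show that the first coordinate satisfies \eqref{eq:corridor} with probability at least $cK^{-3/2}$.

We use the classical cyclic shift argument \cite{Spitzer}. Each possible sequence of lengths with $J$ terms has probability $p^{J-1}(1-p)^{n-J}$, so the flights are exchangeable given $J$. Suppose $|S_J|\le1$, and let $j_0$ minimize $S_j$ over $0\le j<J$. Shift the flights cyclically so that flight $j_0+1$ comes first. Each new partial sum has the form $S_j-S_{j_0}$ or $S_J+S_j-S_{j_0}$ with $j<J$, so it is at least $-1$. There are at most $n$ shifts, and Lemma~\ref{lem:llt} gives
\[
\BP\Big(\min_{j\le J}S_j\ge-1,\ S_J\le1\Big)\ge n^{-1}\BP(|S_J|\le1)\ge cK^{-3/2}.
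\]
This event implies the lower bounds in \eqref{eq:corridor} and $|P_{J,1}|\le e^{1-\beta n}\le M$.

By \eqref{eq:q}, $\BE|A(L,\zeta)|^q\le1$ and $\BE(e^{\beta L}B(L,\zeta))^q<\infty$. Shortening a flight decreases $e^{\beta L}B$. Markov's inequality, applied to the first $n$ unshortened flights, therefore gives
\[
\BP\Big(\max_{j<J}|P_{j,1}|>M\Big)+\BP\Big(\sum_{j\le J}e^{\beta L_j}B_{j,1}>M\Big)\le CnM^{-q}\le CK^{-2}.
\]
This is negligible compared with $K^{-3/2}$.
\end{proof}

We can now follow the consensus point.

\begin{proposition}\label{prop:track}
There are a constant $C_0$ and decreasing events $\Omega_k$, $k\ge1$, on which $\|m_0\|\le C_0$ and $\|m_j\|\le2r_j$ for $1\le j\le k$, such that $\BP(\Omega_k^c)\le(d+3k)\eta$ for $k\le k_\e$. If $\sigma_0=\e$, this bound holds for all $k$.
\end{proposition}
\begin{proof}
\emph{Step 1: the first iteration.}
By (A3) there are $\varrho>0$ and $d+1$ cubes of positive $\rho_0$-measure whose projections on each coordinate axis are at mutual distance at least $2\varrho$. By Lemma~\ref{lem:count}, outside an event of probability $(d+1)\eta$, each cube holds a proportion at least $c$ of the particles. Then \eqref{eq:laplace}, with a fixed large $h$, gives $\|m_0\|\le C_0$.

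For each $\ell$, at most one cube contains a point $x$ with $|x_\ell-m_{0,\ell}|<\varrho$. So in one of the cubes all particles have $\varrho\le w_0\le C$. By Lemma~\ref{lem:jump}, each of them lands in a given Borel set $\Gamma\subseteq Q_{r_*}$ with conditional probability at least $c\vol\Gamma$. We apply this to
\[
\Theta=[r_*/(4M),\,r_*/(2M)]^d
\]
and to $\Gamma_{r_1}$, whose volume is at least $\vk^{-1}M^{-3d}$. For a suitable constant $c_0>0$, define
\[
\Omega_k=\{\|m_0\|\le C_0,\ \ \rho_1^N(\Theta)\ge c_0M^{-d},\ \ \|m_j\|\le2r_j\text{ for }1\le j\le k\}.
\]
Lemmas~\ref{lem:count} and~\ref{lem:laplace} give $\BP(\Omega_1^c)\le(d+3)\eta$.

\emph{Step 2: one further iteration.}
Call a particle \emph{ready} at step $k\ge1$ if $r_k\le w_k\le M^3r_k$. Let $\mathcal R_k$ be the event that $\|m_k\|\le2r_k$ and a proportion at least $M^{-2d}$ of the particles is ready. On $\mathcal R_k$, a ready particle satisfies $|z-X_k|\le3r_k+w_k\le4w_k$ for all $z\in\Gamma_{r_{k+1}}$. Since $r_{k+1}\ge e^{-\beta}r_k$, Lemma~\ref{lem:jump} shows that it lands in $\Gamma_{r_{k+1}}$ with conditional probability at least $c\vk^{-1}M^{-3d}$. As $c\vk^{-1}M^{-5d}\ge2\mu$, Lemmas~\ref{lem:count} and~\ref{lem:laplace} give
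\begin{equation}\label{eq:ready}
\BP(\mathcal R_k\cap\{\|m_{k+1}\|>2r_{k+1}\})\le\eta .
\end{equation}

\emph{Step 3: the range $1\le k<k_\e$.}
Select the particles that have $X_1\in\Theta$, jump at step $1$, and satisfy \eqref{eq:corridor} on the $n=k-1$ steps $1,\dots,k-1$. For $k=1$ require only $X_1\in\Theta$. The last two conditions involve only the particle's own variables $(T_j,\xi_j)_{1\le j<k}$. They are therefore independent across particles and independent of $\GG_1$. By Lemmas~\ref{lem:count} and~\ref{lem:corridor}, on $\Omega_1$ and outside an event of probability $\eta$, the selected proportion is at least $cM^{-d}K^{-3d/2}\ge cM^{-3d/2}$.

Consider a selected particle on $\Omega_k$. If its first $j-1$ flights are not projected, then by \eqref{eq:flight} the free endpoint of flight $j$ is
\begin{equation}\label{eq:rep}
P_j\odot\Big(X_1+\sum_{l=1}^j\frac{R_l}{P_l}\Big),\qquad |R_l|\le3r_{1+t_{l-1}}B_l=3M^{-3}e^{-\beta t_{l-1}}B_l .
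\end{equation}
By \eqref{eq:corridor},
\[
\sum_{l\le j}\frac{|R_l|}{|P_l|}\le3eM^{-3}\sum_{l\le j}e^{\beta L_l}B_l\le3eM^{-2}\le\frac{r_*}{8M}.
\]
So each coordinate of the bracket in \eqref{eq:rep} lies in $[r_*/(8M),r_*/M]$. Since $|P_j|\le M$, the free endpoint lies in $Q_{r_*}$, and flight $j$ is not projected either. By induction, \eqref{eq:rep} with $j=J$ equals $X_k$. Since $e^{-\beta n}=M^3r_k$, we obtain
\begin{equation}\label{eq:twoside}
cM^2r_k\le|X_k|\le CM^2r_k .
\end{equation}
This also holds for $k=1$. As $\|m_k\|\le2r_k$ and $\sigma_0\le r_k$, the particle is ready. Thus $\BP(\Omega_k\setminus\mathcal R_k)\le\eta$, and \eqref{eq:ready} gives $\BP(\Omega_k\setminus\Omega_{k+1})\le2\eta$.

\emph{Step 4: the range $k\ge k_\e$, with $\sigma_0=\e$.}
Put $s=k_\e-1$, so that $r_s\le e^\beta\e$. By \eqref{eq:twoside}, on $\Omega_s$ and outside an event of probability $\eta$, a proportion at least $cM^{-3d/2}$ of the particles has $\|X_s\|\le CM^2\e$. Apply Lemma~\ref{lem:dom} with $\delta_j=3e^\beta\e$ and with $V_s$ replaced by $0$. By Markov's inequality there is a constant $C'$ such that, for each of these particles,
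\[
\BP(T_s=0,\ \|U_k\|\le C'M^2\e\mid\GG_s)\ge p/2 .
\]
These events are conditionally independent given $\GG_s$. On $\Omega_k$, each of them implies $\e\le w_k\le M^3\e$, so the particle is ready. Lemma~\ref{lem:count} and \eqref{eq:ready} give $\BP(\Omega_k\setminus\Omega_{k+1})\le3\eta$. Summing over $k$ completes the proof.
\end{proof}

A finite swarm can lose the minimizer through rare events. To cover all times we show that it finds the minimizer again, from any state, much faster than it loses it. Put
\[
n_0=\lceil qK/a\rceil,\qquad \mathcal A_k=\{\|m_j\|\le2\e\ \text{ for }k-n_0\le j\le k\}\quad(k>n_0).
\]

\begin{proposition}\label{prop:recover}
Let $\DD$ be compact, $N<\infty$ and $\sigma_0=\e$. There is an integer $n_1\le CK$ such that $\BP(\mathcal A_{k+n_1}\mid\GG_k)\ge e^{-\sqrt N}$ for all $k\ge0$.
\end{proposition}
\begin{proof}
Fix a set $I_0$ of $n=\lceil2dK\rceil$ particles. Put $h_j=2^j\e$ and let $j_1$ be the first index with $8nh_{j_1}>r_*$. Then $j_1\le K/\log2$, so $n>dj_1$. On an event of controlled probability, we construct $\GG_{k+j}$-measurable sets $I_j\subseteq I_0$, $j\le j_1$, such that
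\[
\#I_j\ge n-dj,\qquad w^i_{k+j}\ge h_j/2\quad(i\in I_j).
\]
For $j=0$ this holds because $\sigma_0=\e$.

Let $j<j_1$ and $u=8nh_j/r_*\le1$. To a member of $I_j$ at position $x$ attach the cube $(1-u)x+uQ_{r_*}$. This cube lies in $\DD$, has side $16nh_j$, and all its points are within distance $Cnh_j$ of $x$. The next positions of the members are conditionally independent, and we reveal them one at a time. We ask each to lie in its cube and to differ by at least $h_{j+1}$, in every coordinate, from those already revealed. The second requirement removes a length at most $4nh_j$ from each side of the cube, so the admissible set has volume at least $\e^d$. Also $w\le C$, since $\DD$ is compact. By Lemma~\ref{lem:jump} with $H=Cn$, each member succeeds with conditional probability at least $e^{-CK^2}$, and all succeed with probability at least $e^{-CK^3}$.

In that case, wherever $m_{k+j+1}$ lies, for each $\ell$ at most one member is at distance less than $h_{j+1}/2$ from it in coordinate $\ell$. Removing these members gives $I_{j+1}$.

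With conditional probability at least $e^{-CK^4}$ we thus obtain a particle with $w_{k+j_1}\ge r_*/(16n)$. By Lemma~\ref{lem:jump} it lands in $\Gamma_\e$ with probability at least $e^{-CK^2}\vk^{-1}$. By the same lemma with $H=2$, a particle in $\Gamma_\e$ is in $\Gamma_\e$ again at the next step with probability at least $c\e^d\vk^{-1}$. Let $n_1=j_1+1+n_0$. Since $\vk\ge3$, with conditional probability at least $\vk^{-CK^4}$ some particle of $I_0$ lies in $\Gamma_\e$ at all times in $[k+n_1-n_0,k+n_1]$.

Let $Z\in[0,1]$ be the proportion of all particles with this last property. The swarm contains at least $N/(2n)$ disjoint sets of size $n$. Hence $\BE[Z\mid\GG_k]\ge2z$ with $z=\vk^{-C'K^4}$, and so $\BP(Z\ge z\mid\GG_k)\ge z$. We have $z\ge\vk^{-K^5/8}$, so $Z\ge z$ implies $\mathcal A_{k+n_1}$ by Lemma~\ref{lem:laplace}. Finally $z\ge e^{-\sqrt N}$, because $\sqrt N\ge\vk K^5$.
\end{proof}

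\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The consensus point.}
Proposition~\ref{prop:track} gives
\begin{equation}\label{eq:good}
\BP(\Omega_k^c)\le e^{-3\sqrt N}\le\e
\end{equation}
for $1\le k\le k_\e$, and for $1\le k\le e^{\sqrt N}$ if $\sigma_0=\e$. Also $2r_k\le e^{-\beta k}$ for $k<k_\e$. This proves the claims on $m_k$, except when $\DD$ is compact, $N<\infty$, $\sigma_0=\e$ and $k>e^{\sqrt N}$.

In the compact case, let $k\ge k_\e+n_0$ and apply Lemma~\ref{lem:dom} with $s=k-n_0$ and $\delta_j=3\e$. Since $D<\infty$ and $e^{-an_0}\le\e^q$, every particle satisfies
\begin{equation}\label{eq:window}
|X_k|\le U_k\ \text{ on }\mathcal A_k,\qquad \BE[\|U_k\|^q\mid\GG_{k-n_0}]\le C\e^q .
\end{equation}
So $\|U_k\|\le C'\e$ with conditional probability at least $1/2$, independently across particles, and on $\mathcal A_k$ such a particle is ready. Lemma~\ref{lem:count} and \eqref{eq:ready} give $\BP(\mathcal A_k\setminus\mathcal A_{k+1})\le2\eta$. With Proposition~\ref{prop:recover}, we obtain
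\[
\BP(\mathcal A_{k+n_1}^c)\le(1-e^{-\sqrt N})\,\BP(\mathcal A_k^c)+2n_1\eta,\qquad 2n_1\eta\le e^{-4\sqrt N}.
\]
By \eqref{eq:good}, $\BP(\mathcal A_k^c)\le e^{-3\sqrt N}$ for $k_\e+n_0\le k\le e^{\sqrt N}$. This range contains $n_1$ consecutive integers, so by induction the bound holds for all $k\ge k_\e+n_0$. This proves \eqref{eq:m}.

\emph{Positions.}
Apply Lemma~\ref{lem:dom} with $s=0$, $\delta_0=C_0+1$ and $\delta_j=3r_j$ for $j\ge1$. Using (A3) and $a\le q\beta/2$, we get
\begin{equation}\label{eq:pos}
\BE\min\{1,\|X_k\|^q\}+\BE\min\{1,\|m_k\|^q\}\le C(e^{-ak}+\e^q)
\end{equation}
whenever \eqref{eq:good} holds, and trivially for $k=0$. For the remaining $k$ in the compact case, \eqref{eq:pos} follows from \eqref{eq:window} and $\BP(\mathcal A_k^c)\le\e$.

\emph{Velocities.}
We have $\|W_k\|\le(\lambda+\sigma\|\xi_k\|)(\|X_k\|+\|m_k\|+\e)$, and the two factors are independent. Also $\min\{1,xy\}\le(1+x)\min\{1,y\}$ for $x,y\ge0$. By \eqref{eq:pos}, the numbers $v_k=\BE\min\{1,\|V_k\|^q\}$ satisfy
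\begin{equation}\label{eq:vel}
v_{k+1}\le(1-p)v_k+C(e^{-ak}+\e^q).
\end{equation}
Since $1-p<e^{-a}$, this gives $v_k\le C(e^{-ak}+\e^q)$. Together with \eqref{eq:pos}, it proves \eqref{eq:H}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
(a) On the compact set $\DD$ we have $\|x\|\le C\min\{1,\|x\|^q\}$. So \eqref{eq:pos} bounds $\BE\|X_k\|+\BE\|m_k\|$. Since $\BE\|\xi\|<\infty$, inequality \eqref{eq:vel} then holds with $v_k=\BE\|V_k\|$, and $v_0<\infty$.

(b) The function $\FF$ is bounded away from $0$ outside each neighbourhood of the minimizer. Hence $g(r)\ge cr^\omega$ for $r\le r_*$. The upper growth bound then gives $\Gamma_r\supseteq Q_{cr}$, so $\vk(\e)\le C$. Each iteration evaluates $\FF$ at $N$ points, $k_\e\le K/\beta$, and $e^{-\sqrt N}\le\e$.
\end{proof}

\subsection{Minimizers on the boundary}

The minimizer is not assumed to be interior in \cite{BIP}. The next result covers boundary minimizers under a stronger condition on the parameters. By Remark~\ref{rem:old}, the parameters of \cite[Theorem 4.1]{BIP} satisfy it.

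\begin{proposition}\label{prop:bdry}
Let $\DD$ be compact and convex with non-empty interior, and let $\FF$ be continuous with a unique minimizer $x^*\in\DD$. Let $N=\infty$ and $\BE\log\|A(L,\xi)\|<0$. There are constants $q,a,C>0$ such that, for each small $\sigma_0=\e>0$ and all sufficiently large $\alpha$, \eqref{eq:H} holds for all $k\ge0$. If $\zeta$ and $f_0$ have finite first moments, the same bound holds for $\HH[f_k^\infty]$.
\end{proposition}
\begin{proof}
For small $\e$, the set $\Gamma_\e$ is still defined and has positive volume. Since $\e\le w_k\le C$, Lemma~\ref{lem:jump} bounds $\rho_k^\infty(\Gamma_\e)$ from below, uniformly in $k\ge1$ and $\alpha$. By \eqref{eq:laplace} with $h=g(\e)/2$, for large $\alpha$,
\begin{equation}\label{eq:floor}
\|m_k\|\le2\sigma_0\qquad\text{for all }k\ge1 .
\end{equation}
Choose $q\in(0,q_0]$ and $a>0$ with $\BE[e^{aL}\|A(L,\xi)\|^q]<1$ and $(1-p)e^a<1$. Lemma~\ref{lem:flight} gives $\|X_{t+n}\|_2^q\le\|A(n,\xi_t)\|^q\|X_t\|_2^q+\|R\|_2^q$. The decomposition at the last jump that led to \eqref{eq:sum} now applies to $\psi_k=\BE\|X_k\|_2^q$, with $s=0$, $\delta_0=D+1$ and $\delta_j=3\e$ for $j\ge1$. It yields \eqref{eq:pos} for all $k$. The velocities are handled by \eqref{eq:vel}, as before.
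\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

\subsection{Main result}

We consider the kinetic model for both versions of the algorithm in \cite{BIP}.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:main} hold and let $N=\infty$. There is a constant $c>0$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\DD=\RR^d$ and $\sigma_0=0$, with $\Lambda$ of any sign. For every $\alpha$ for which the consensus points are defined, in particular for $\alpha\ge\alpha_1$,
\[
\BP\big(\|X_k-x^*\|\ge ce^{p\Lambda k}\big)\ge c\qquad\text{for all }k\ge0 .
\]
\item Let $\DD$ be compact and $\Lambda>0$. For each $\sigma_0\in(0,1]$ and all sufficiently large $\alpha$, depending on $\sigma_0$,
\[
\BP(\|X_k-x^*\|\ge c)\ge c\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
\end{theorem}

For the original scheme, with $\DD=\RR^d$ and $\sigma_0=0$, Theorems~\ref{thm:main} and~\ref{thm:sharp} give
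\[
\lim_{\alpha\to\infty}\ \inf_{k\ge0}\HH_1[f_k^\infty]=0\quad\Longleftrightarrow\quad\Lambda<0 .
\]
Part (ii) shows that the conclusion of \cite[Theorem 4.1]{BIP} fails at small accuracies for each fixed $(\lambda,\sigma,\nu,\dt)$ with $\Lambda>0$.

\begin{remark}
On $\RR^d$ the rate is also sharp. The proof of Theorem~\ref{thm:main} works with any $\beta'\in(0,\beta)$ in place of $\beta/2$ in \eqref{eq:q}, and then gives $a=q\beta'$. A typical particle is thus within $O(e^{-\beta'k}+\e)$ of $x^*$. By part (i), for $\sigma_0=0$ this cannot hold with any $\beta'>\beta$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
The case $k=0$ follows from (A3).

(i) The points $m_j$ are deterministic and $\sigma_0=0$. By \eqref{eq:signed}, on $\{T_0=0\}$ we have $X_{k,1}=P_{J,1}X_{0,1}+Z$, where the flights are those of the first $n=k$ steps. The pair $(P_J,Z)$ is a function of $(T_j,\xi_j)_{j<k}$, so it is independent of $X_0$. Take two of the cubes from Step 1 of Proposition~\ref{prop:track}. Whatever the value of $(P_J,Z)$, on one of them $|P_{J,1}x_1+Z|\ge\varrho|P_{J,1}|$. Hence, by Lemma~\ref{lem:llt},
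\[
\BP(|X_{k,1}|\ge\varrho e^{p\Lambda k})\ge cp\,\BP(S_J\ge0\mid T_0=0)\ge c .
\]

(ii) If $\sigma_0$ is bounded below by a constant, Lemma~\ref{lem:jump} with $\Gamma=Q_{r_*}\setminus Q_{r_*/2}$ gives the claim. So let $\sigma_0$ be small. For large $\alpha$ we have \eqref{eq:floor}, whose proof used no condition on the parameters. Since $\Lambda>0$, there is $q'\in(0,1)$ with $\BE|A(L,\zeta)|^{-q'}<1$. Put $\Phi(x)=\max\{\|x\|,H\sigma_0\}^{-q'}$. We claim that there are constants $H,a'>0$ and $\theta<1$ such that the free endpoint $Y$ of a flight of length $L$, started from any $x$ at any step $t\ge1$, satisfies
\begin{equation}\label{eq:neg}
\BE[e^{a'L}\Phi(Y)]\le\theta\,\Phi(x).
\end{equation}

Suppose first that $\|x\|=|x_\ell|\ge H\sigma_0$. Given $L$, the ratio $Y_\ell/x_\ell$ has the law of $1-L\dt(\lambda'+\sigma'\zeta)$, where $|\lambda'/\lambda-1|$ and $|\sigma'/\sigma-1|$ are at most $3/H$. For $H\ge6$ these conditional laws have uniformly bounded densities. Hence $\BE[e^{a'L}|1-L\dt(\lambda'+\sigma'\zeta)|^{-q'}]$ is continuous in $(a',\lambda',\sigma')$ at $(0,\lambda,\sigma)$. This gives \eqref{eq:neg} for large $H$ and small $a'$. Fix such an $H$.

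Suppose next that $\|x\|<H\sigma_0$, so that $\Phi(x)=\max\Phi$. Since $w_t\ge\sigma_0$ and $\zeta$ is symmetric,
\[
\BP(|Y_1|\ge2H\sigma_0\mid L)\ge\BP\big(\zeta\ge2H/(\sigma\dt)\big)>0 .
\]
Thus $\BE[\Phi(Y)\mid L]\le(1-c)\Phi(x)$, and \eqref{eq:neg} follows after decreasing $a'$.

By Lemma~\ref{lem:flight}, the true endpoint $X$ of a flight equals $Y$ or lies on $\partial\DD$. So $\Phi(X)\le\Phi(Y)+r_*^{-q'}$. Let $E_1=\{\|X_1\|\ge r_*/2\}$ and $E=E_1\cap\{T_1=0\}$. The cubes in Step 1 of Proposition~\ref{prop:track} and Lemma~\ref{lem:jump} give $\BP(E)\ge c$. Put $\psi_1=\BE[\Phi(X_1)\mathbf 1_{E_1}]\le C$, and $\psi_k=\BE[\Phi(X_k)\mathbf 1_E]$ for $k\ge2$. On $E$ there is a jump in $[1,k)$ for each $k\ge2$. Decomposing at the last one, as for \eqref{eq:sum}, and using \eqref{eq:neg}, we find
\[
\sum_{k=1}^ne^{a'k}\psi_k\le e^{a'}\psi_1+\theta\sum_{k=1}^{n}e^{a'k}\psi_k+Ce^{a'n}.
\]
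So $\psi_k\le C$ for all $k$. By Markov's inequality, $\BP(E\cap\{\|X_k\|<r\})\le Cr^{q'}$ whenever $r\ge H\sigma_0$. Choose a constant $r$ so small that the right-hand side is at most $\BP(E)/2$. This proves the claim for $\sigma_0\le r/H$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The sign of $\Lambda$ separates concentration from non-concentration in the kinetic model. Throughout the region $\Lambda<0$, the particle algorithm converges at a geometric rate down to the prescribed accuracy. For objectives with power growth at the minimizer, a polylogarithmic number of particles suffices. The proof uses the independence of the particles' random numbers in place of a mean-field approximation.

Several questions remain open. For $\sigma_0=0$ our estimates stop at time $k_\e$, and for a finite swarm in $\RR^d$ with $\sigma_0=\e$ they stop at time $e^{\sqrt N}$. Sharpness is proved only for the kinetic model, and in compact domains we do not treat $\Lambda=0$, or $\Lambda>0$ with $\sigma_0=0$. The constants depend on $\dt$, so the continuous-time BGK equation is not covered. Finally, the swarm size is exponential in $d$ and far above the sizes used in practice. Exponential cost is to be expected for objectives with no global structure, and it would be useful to identify classes for which heavy-tailed jumps avoid it.

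\end{document}
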